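\documentclass[fleqn,preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\begin{frontmatter}
\title{Uniform local recovery in Compressed Sensing takes $k\log(n/k)$ measurements up to $\log\log$ factors, for $n$ polynomial in $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
A local recovery bound controls the error only on a region of interest. We ask how many measurements this saves, when the bound must hold for all signals and all regions of a given size, at the accuracy of the standard global bound for sparsity $k$. Let the signal length $n$ be at most polynomial in $k$, and put $L=\log(n/k)$. For every matrix and every decoder, even regions of one coordinate require order $kL/(\log L)^4$ measurements. The earlier lower bounds in this range are of order $k$. Conversely, for regions of size at most $\sqrt L$, order $kL/\log L$ measurements suffice with a nonconvex decoder. This is fewer than the order $kL$ that global recovery requires.
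\end{abstract}
\end{frontmatter}

\section{Introduction}
Compressed Sensing (CS) reconstructs a nearly $k$-sparse signal $x\in\R^n$ from $m\ll n$ linear measurements. The standard guarantee controls the error on all coordinates, and it takes order $k\log(n/k)$ measurements \cite{CRT,FR,GG}. Weighted $\ell_1$ minimization makes use of a set $T$ of coordinates specified before reconstruction \cite{FMSY,VL}. With interior tomography in mind, Najiya, Sonkar and Sastry \cite{NSS} proposed to measure the error on $T$ alone. They proved such a local bound. In their comparisons, its condition on $k$ is weaker than those of several global bounds.

\subsection{Motivation for this work}
A comparison of sufficient conditions does not show whether local recovery is really cheaper than global recovery. Suppose that the matrix is fixed first and that the region $T$ is revealed only to the decoder. The case $|T|=1$ is the deterministic point query problem with a tail guarantee, studied by Nelson, Nguyen and Woodruff \cite{NNW}. For $n$ polynomial in $k$, the bounds known to us leave the number of measurements anywhere between order $k$ and order $k\log(n/k)$. Thus it was open whether locality saves the whole logarithm or nothing.

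We show that neither is the case. Let $L=\log(n/k)$. For $n$ polynomial in $k$, regions of size at most $\sqrt L$, and the standard accuracy, the factor saved lies between $\log L$ and $(\log L)^4$, up to constants. The exact power of $\log L$ is not determined here.

The main part is the lower bound, which assumes nothing about the matrix. It comes from a geometric theorem: in any sufficiently redundant family of vectors, one member is very close to the span of a few others.

Section 2 formulates the problem and recalls earlier bounds. Section 3 states and proves the results. Section 4 compares them with the earlier bounds, and Section 5 concludes.

\section{Compressed sensing}
Write $[n]=\{1,\dots,n\}$, and let $x(i)$ be the $i$th coordinate of $x$. Let $x_T$ be the restriction of $x$ to $T\subset[n]$, let $x_k$ be a best $k$-term approximation, and put $\sigma_k(x)=\|x-x_k\|_1$. The Euclidean norm of a vector or tensor is $|\cdot|$, and the operator norm is $\|\cdot\|$. The orthogonal projection onto $E$ is $P_E$. The columns of $A\in\R^{m\times n}$ are $a_1,\dots,a_n$. For unit columns, the coherence is $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$. Logarithms are natural. The letters $c,C$ denote positive constants, which depend on $\gamma$ only when so marked.

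\begin{theorem}[\cite{CRT,GG}; see {\cite[Chapters 9--11]{FR}}]\label{global}
Let $n\ge 8k$. The least $m$ for which some $A\in\R^{m\times n}$ and some decoder $Ax\mapsto x^*$ satisfy $|x^*-x|\le\sigma_k(x)/\sqrt k$ for all $x$ is of order $k\log(n/k)$.
\end{theorem}

\subsection{Compressed sensing with a region of interest}
Suppose that $|y-Ax|\le\epsilon$. A local decoder is any map $(y,\epsilon,T)\mapsto x^*$. We consider bounds of the form
\begin{equation}\label{local}
|x^*_T-x_T|\le C_0\epsilon+C_1\sigma_k(x)\qquad\text{for all }T\subset[n]\text{ with }|T|\le t.
\end{equation}
Let $m^*(n,k,t)$ be the least $m$ for which some matrix and decoder satisfy (\ref{local}) for all $x$, with $\epsilon=0$ and $C_1=1/\sqrt k$. Theorem \ref{global} is the case $t=n$.

\subsection{Previous work}
When the weight on $T$ is zero, the local bound of \cite{NSS} reads as follows.

\begin{theorem}[Najiya, Sonkar and Sastry \cite{NSS}]\label{source}
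Let $A$ have unit columns, and let $|T|=t<1+1/\mu$. A minimizer $x^*$ of $\|z_{T^c}\|_1$ subject to $|y-Az|\le\epsilon$ satisfies
\[
|x^*_T-x_T|\le\frac{2\sqrt{1+(t-1)\mu}\;\epsilon+2\mu\sqrt t\,\|x_{T^c}\|_1}{1-(t-1)\mu}.
\]
\end{theorem}

Here every large entry outside $T$ contributes to the error term. In (\ref{local}), the $k$ largest entries contribute nothing, wherever they lie. For $t=1$, the following is known.

\begin{theorem}[Nelson, Nguyen and Woodruff {\cite[Theorem 8, Corollary 6]{NNW}}]\label{nnw}
Let $t=1$ and $\epsilon=0$. Let $C_1$ be smaller than an absolute constant, with $C_1^{-2}<n/2$. If (\ref{local}) holds for all $x$, then
\[
m\ge c\Big(\frac{k\log(n/k)}{\log k}+C_1^{-2}+C_1^{-1}\log n\Big).
\]
For $C_1=1/\sqrt k$, the bound (\ref{local}) can be achieved with $m\le Ck\log n$.
\end{theorem}

Alon's rank bound \cite{Alon} also gives a lower bound of order $C_1^{-2}\log n/\log(1/C_1)$. For $C_1=1/\sqrt k$ and $n$ polynomial in $k$, all these lower bounds are of order $k$. The term $k\log(n/k)/\log k$ comes from counting supports. For $0$--$1$ signals with constant noise, such counting gives the right order \cite{EG,FuR}. The lower bound below uses signals whose entries have very different sizes.

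\section{Local recovery bounds}
In the first two theorems,
\begin{equation}\label{range}
\gamma>1,\qquad 8k\le n\le k^\gamma,\qquad L=\log(n/k),\qquad M\ge1.
\end{equation}

\begin{theorem}\label{lower}
Assume (\ref{range}). Suppose that $A\in\R^{m\times n}$ and a local decoder satisfy (\ref{local}) with $t=1$ in either of the following senses:
\begin{enumerate}
\item[(i)] for all $x$ and $\epsilon=0$, with $C_1\le M/\sqrt k$;
\item[(ii)] for all $k$-sparse $x$ and all $\epsilon\ge0$, with $C_0\le M$, where the columns of $A$ have norm at most $1$.
\end{enumerate}
Then
\[
m\ge c_\gamma\,\frac{kL}{\log^4(ML)}.
\]
\end{theorem}

\begin{theorem}\label{upper}
Assume (\ref{range}), $M\le n/k$ and $1\le t\le L$. There is a matrix $A$ with columns of norm at most $1$ and
\[
m\le C_\gamma\,\frac{kL}{\log(2M^2L/t)}
\]
rows with the following property. For all $x$, $\epsilon$ and $y$ with $|y-Ax|\le\epsilon$, every solution of
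\begin{equation}\label{decoder}
\min\ \sigma_k(z)\quad\text{subject to}\quad|y-Az|\le\epsilon
\end{equation}
satisfies (\ref{local}) with $C_0=12M$ and $C_1=M/\sqrt k$.
\end{theorem}

Theorem \ref{lower} follows from a statement about arbitrary null spaces.

\begin{theorem}\label{kernel}
There is an absolute constant $C$ with the following property. Suppose that
\[
2\le\Lambda\le\log m,\qquad n\ge me^{\Lambda},\qquad 0<\delta\le\frac1\Lambda,\qquad k\ge C\,\frac{m\log^4(1/\delta)}{\Lambda}.
\]
Then the null space of every $A\in\R^{m\times n}$ contains a vector $h$ with
\[
\|h\|_\infty=1,\qquad \sigma_k(h)\le\delta\sqrt m.
\]
\end{theorem}

The proof has three steps. We first select many columns whose inner products have an exponential moment after a change of coordinates. We then show that sparse combinations of these columns approximate a Gaussian vector to high accuracy. Finally, we pass from the Gaussian vector to one of the columns.

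Several tools are borrowed. The determinant minimization is in the spirit of radial isotropic position \cite{Forster}. Counting four-cycles to find a dense neighbourhood follows \cite{Gowers}. Successive sparse approximation of Gaussian vectors is known for random dictionaries \cite{VST}. Laws with matching moments are constructed as in \cite{LNS}.

\subsection{Selection of columns}
We begin the proof of Theorem \ref{kernel}. After enlarging $C$, it is enough to obtain $\sigma_k(h)\le10\delta\sqrt m\,\|h\|_\infty$ for some nonzero $h$ in the null space. If $k>m$, a linear dependence among $m+1$ columns does this. We may therefore assume $\Lambda\ge C\log^4(1/\delta)$. Put
\[
\eta=\delta^8,\qquad D=2\lceil10\log(1/\delta)\rceil,\qquad \ell=\frac{\Lambda}{2D}.
\]
For large $C$,
\begin{equation}\label{par}
\delta\le10^{-2},\qquad 10\le\ell\le1/\delta,\qquad m\ge\max\{e^\ell,\delta^{-100}\},\qquad D^4/\Lambda\le10^{-5}.
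\end{equation}
Enlarging the row space only shrinks the null space. After a change of basis in $\R^m$, we may thus assume $AA^T=(n/m)I$. Every $r\in\R^m$ then has a representation
\begin{equation}\label{rep}
r=Af,\qquad f=(m/n)A^Tr,\qquad \|f\|_1\le\sqrt m\,|r|,\qquad\|f\|_\infty\le|r|.
\end{equation}

For $Q\subset[n]$, let $b_j$ be the projection of $a_j$ onto the orthogonal complement of the columns indexed by $Q$. For nonempty $J\subset[n]$, put
\[
\Sigma=\frac1{|J|}\sum_{j\in J}b_jb_j^T,\qquad W=W(J,Q)=m\Sigma+\eta^2I,\qquad u_j=W^{-1/2}b_j.
\]
From now on, $(J,Q)$ is a minimizer of
\begin{equation}\label{potential}
\frac1m\log\det W(J,Q)+\frac1\ell\log\frac n{|J|}+\frac\ell m|Q|.
\end{equation}
We write $b,u$ for $b_j,u_j$ with $j$ uniform in $J$, and $u'$ for an independent copy of $u$.

\begin{lemma}\label{select}
We have $|J|\ge64m$ and $|Q|\le2mD^2/\Lambda$. Moreover:
\begin{enumerate}
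\item[(a)] $\E uu^T\preceq I/m$, and $|u_j|^2\le2$ for every $j\in J$.
\item[(b)] If $E$ is spanned by at most $m/\ell^2$ of the vectors $u_j$, $j\in J$, then
\[
\PP\big(|P_Eu|^2\ge x/\ell\big)\le e^{2-x}\qquad(x>0).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Compare (\ref{potential}) with its value at $([n],\emptyset)$. Since $W\succeq\eta^2I$,
\[
\frac1\ell\log\frac n{|J|}+\frac\ell m|Q|\le\log(1+\eta^{-2})\le D.
\]
This gives $|J|\ge me^{\Lambda/2}\ge64m$ and the bound on $|Q|$. Also
\begin{equation}\label{cov}
\E uu^T=(I-\eta^2W^{-1})/m\preceq I/m.
\end{equation}

Let $J',Q'\subset J$ with $J'\ne\emptyset$, and let $\E'$ denote the average over $J'$. Let $E$ be spanned by the $u_j$ with $j\in Q'$, and put $r_j=u_j-P_Eu_j$. The vector $W^{1/2}r_j$ differs from $a_j$ by a combination of columns indexed by $Q\cup Q'$. Compression by an orthogonal projection does not increase the ordered eigenvalues of a positive semidefinite matrix. Hence
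\[
\det W(J',Q\cup Q')\le\det\widetilde W,\qquad \widetilde W=\eta^2I+mW^{1/2}(\E'rr^T)W^{1/2}.
\]
By $\log z\le z-1$ and (\ref{cov}),
\[
\frac1m\log\frac{\det\widetilde W}{\det W}\le\frac1m\tr(W^{-1}\widetilde W)-1=\E'|r|^2-\E|u|^2.
\]
Minimality of $(J,Q)$ now gives
\begin{equation}\label{minimal}
\E|u|^2-\E'|u|^2+\E'|P_Eu|^2\le\frac1\ell\log\frac{|J|}{|J'|}+\frac\ell m|Q'|.
\end{equation}
Taking $J'=J\setminus\{j\}$ and $Q'=\emptyset$ yields
\[
|u_j|^2\le\E|u|^2+1/\ell\le2.
\]
This proves (a), and shows that $\E|u|^2-\E'|u|^2\ge-1/\ell$ for every $J'$.

For (b), take $J'=\{j\in J:|P_Eu_j|^2\ge x/\ell\}$. If this set is nonempty, (\ref{minimal}) gives $x\le2+\log(|J|/|J'|)$.
\end{proof}

The next lemma turns control of projections into control of inner products. Its factor $1/m$ will let us add up errors over as many as $m$ steps.

\begin{lemma}\label{gram}
For $x\ge200\log\ell$,
\begin{equation}\label{tail}
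\PP\big(|\langle u,u'\rangle|\ge x/\ell\big)\le e^{-x/200}/m.
\end{equation}
Consequently, for every even $j\ge2$,
\begin{equation}\label{moments}
\frac{|\E u^{\otimes j}|^2}{j!}=\frac{\E\langle u,u'\rangle^j}{j!}\le\Big(\frac{400}\ell\Big)^j\frac{\ell^3}m.
\end{equation}
\end{lemma}

\begin{proof}
Since $|\langle u,u'\rangle|\le2$, we may assume $x\le2\ell$. Put $\rho=x/\ell$ and $\beta=e^{-x/200}$. Then
\[
\beta\le1/\ell,\qquad \rho\ge200\beta,\qquad \beta^{38}m\ge1.
\]
Join $i,j\in J$ when $|\langle u_i,u_j\rangle|\ge\rho$, allowing loops. We measure sets of vertices and of ordered pairs by the uniform probability. Suppose that (\ref{tail}) fails, so that the edges have measure greater than $\beta/m$. By Lemma \ref{select}(a) and Chebyshev's inequality, every neighbourhood has measure at most $2/(m\rho^2)\le\Delta:=\beta^{-2}/m$.

\medskip\noindent\emph{Claim.} If $H\subset J$ and $\PP(H)\le\beta^4$, there is a subspace $E$, spanned by at most $\beta^{-35}$ of the $u_j$, such that
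\[
\PP\big(j\notin H,\ |P_Eu_j|^2\ge\rho/2\big)\ge\beta^{14}/m.
\]

To prove the claim, delete all edges meeting $H$. The remaining edges have measure at least $\beta/m-2\beta^4\Delta\ge\beta/(2m)$. Let $\Gamma(i)$ be the remaining neighbourhood of $i$, and put $q(i,j)=\PP(\Gamma(i)\cap\Gamma(j))$.

Consider two integral operators on $L^2(J,\PP)$. The kernel of $\mathcal G$ is $\langle u_i,u_j\rangle$. The kernel of $\mathcal S$ is the sign of this number on the remaining edges, and zero elsewhere. The operator $\mathcal G$ has at most $m$ nonzero eigenvalues, all in $[0,1/m]$. H\"older's inequality for Schatten norms gives
\[
\frac{\beta^2}m\le\frac{\rho\beta}{2m}\le\tr(\mathcal S\mathcal G)\le m^{-1/4}(\tr\mathcal S^4)^{1/4}.
\]
Since $\tr\mathcal S^4\le\E_{i,j}q(i,j)^2$, some $i$ satisfies $\E_jq(i,j)^2\ge\beta^8/m^3$. Fix this $i$, and put
\[
Y=\{j:q(i,j)\ge\beta^{13}/m\}\subset J\setminus H.
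\]
We have $q(i,j)\le\Delta$ and $\E_jq(i,j)\le\Delta^2$. Therefore
\[
\beta^8/m^3\le\Delta^2\big(\beta^{13}/m+\PP(Y)\big),
\]
which gives $\PP(Y)\ge\beta^{13}/m$.

We now build $E$ greedily, starting from $E=\{0\}$. Put $r_l=u_l-P_Eu_l$, and let $V$ be the average of $r_lr_l^T$ over $l\in\Gamma(i)$. The average of $\langle r_l,Vr_l\rangle$ is $\tr V^2$, and $|r_l|^2\le2$. So if $\|V\|>\beta^{17}$, some $l\in\Gamma(i)$ satisfies
\[
\langle r_l,Vr_l\rangle/|r_l|^2\ge\beta^{34}/2.
\]
Adding $u_l$ to $E$ lowers $\tr V$ by at least $\beta^{34}/2$. Initially $\tr V\le2$. After at most $4\beta^{-34}\le\beta^{-35}$ additions, we thus have $\|V\|\le\beta^{17}$.

For every $j\in Y$, Chebyshev's inequality now gives
\[
\PP\big(l\in\Gamma(i),\ |\langle u_j,r_l\rangle|\ge\rho/2\big)\le\frac{8\Delta\beta^{17}}{\rho^2}\le\frac{\beta^{13}}{2m}.
\]
Hence there is a set of common neighbours $l$ of $i$ and $j$, of measure at least $\beta^{13}/(2m)$, on which
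\[
|P_Eu_j|\,|P_Eu_l|\ge|\langle u_j,u_l\rangle|-|\langle u_j,r_l\rangle|\ge\rho/2.
\]
If all $j\in Y$ satisfy $|P_Eu_j|^2\ge\rho/2$, then $Y$ proves the claim. If some $j\in Y$ does not, then its set of common neighbours proves the claim.

\medskip
Start with $H=\emptyset$ and apply the claim repeatedly, adding the new set to $H$ each time. Stop when $\PP(H)>\beta^4$, or after $\lceil\beta^{38}m\rceil$ rounds. At the end, $\PP(H)\ge\beta^{52}$. The sum $E$ of the subspaces obtained is spanned by at most $2\beta^3m\le m/\ell^2$ of the $u_j$. On $H$ we have $|P_Eu_j|^2\ge\rho/2$. Lemma \ref{select}(b) gives
\[
\beta^{52}\le e^{2-x/2}=e^2\beta^{100},
\]
a contradiction. This proves (\ref{tail}).

Finally, put $Z=\ell|\langle u,u'\rangle|$, so that $\E Z^2\le\ell^2/m$. Where $Z\le200\log\ell$, we have $\cosh(Z/400)-1\le Z^2\sqrt\ell$. Integrating (\ref{tail}) bounds the contribution of the other values by $2/m$. Thus
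\[
\E\cosh(Z/400)-1\le(\ell^{5/2}+2)/m\le\ell^3/m.
\]
Every term in the series for $\cosh$ is nonnegative, so (\ref{moments}) follows.
\end{proof}

\subsection{Sparse approximation of a Gaussian vector}
Fix $i_0\in J\setminus Q$, and put $|z|_*=|(m\Sigma+I)^{-1/2}z|$. Let $d_s(z)$ be the distance in this norm from $z$ to the combinations of at most $s$ vectors $b_j$ with $j\in J\setminus\{i_0\}$. The function $d_s$ is $1$-Lipschitz for $|\cdot|_*$, and
\[
d_s(\lambda z)=|\lambda|d_s(z),\qquad d_{s+s'}(z+z')\le d_s(z)+d_{s'}(z').
\]
Let $g$ be a standard Gaussian vector in $\R^m$. We use the following standard estimate.

\begin{lemma}\label{compare}
Let $f:\R^m\to\R$ be $\lambda$-Lipschitz. Let $X,Z$ be random vectors independent of $g$, with $\sum_j\E(|X|^j+|Z|^j)/\sqrt{j!}<\infty$. Then
\[
|\E f(g+X)-\E f(g+Z)|\le\lambda\sum_{j\ge1}\frac{|\E X^{\otimes j}-\E Z^{\otimes j}|}{\sqrt{j!}}.
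\]
\end{lemma}

\begin{proof}
The Hermite expansion of $f$ gives
\[
\E f(g+z)=\sum_{j\ge0}\frac{\langle F_j,z^{\otimes j}\rangle}{j!},\qquad\sum_{j\ge1}\frac{|F_j|^2}{j!}=\operatorname{Var}f(g).
\]
By the Gaussian Poincar\'e inequality, the variance is at most $\lambda^2$. Hence $|F_j|\le\lambda\sqrt{j!}$ for $j\ge1$. Take expectations term by term.
\end{proof}

Put
\[
\theta=\frac{\sqrt\ell}{60},\qquad\tau=\frac{\theta^2}{D^2},\qquad N=\Big\lceil\frac{2\log(1/\eta)}{\log(1+\tau/m)}\Big\rceil.
\]
By (\ref{par}),
\begin{equation}\label{steps}
\delta m\le N\le14400\,mD^4/\Lambda\le m.
\end{equation}
For $0<\alpha\le1$, let $K_\alpha=\alpha\Sigma+\eta^2I/m$ and $g_\alpha=K_\alpha^{1/2}g$.

\begin{lemma}\label{gauss}
We have $\E d_{2N}(g_1)\le2\eta$.
\end{lemma}

\begin{proof}
There are symmetric random variables $\omega,\omega'$ in $[-1,1]$ such that
\begin{equation}\label{match}
\E\omega^2-\E\omega'^2=D^{-2},\qquad\E\omega^j=\E\omega'^j\quad(j\le D,\ j\ne2).
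\end{equation}
Indeed, consider polynomials of degree at most $D/2$ with the supremum norm on $[0,1]$. By Markov's inequality for derivatives, the functional $p\mapsto p'(0)/D^2$ has norm at most $1/2$. By the Hahn--Banach theorem it is represented by a signed measure of variation at most $1/2$. This measure has total mass zero. Add equal atoms at $0$ to its positive and negative parts to make them probability measures. Take these as the laws of $\omega^2$ and $\omega'^2$.

We show that two more columns pay for an increase of $\alpha$ to $\alpha'=\alpha(1+\tau/m)\le1$. Put
\[
v=\sqrt{\alpha/m}\,K_\alpha^{-1/2}b,\qquad X=\theta\omega v,\qquad X'=\theta\omega'v,
\]
with $\omega,\omega'$ independent of $v$. Since $mK_\alpha\succeq\alpha W$, the vector $v$ is the image of $u$ under a linear contraction. Thus (\ref{moments}) gives
\begin{equation}\label{xmom}
\frac{|\E X^{\otimes j}|}{\sqrt{j!}},\ \frac{|\E X'^{\otimes j}|}{\sqrt{j!}}\le3^{-j}\frac{\ell^{3/2}}{\sqrt m}\qquad(j\ge1),
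\end{equation}
the odd moments being zero.

Let $Y$ be an independent centred Gaussian vector with covariance $\tau\E vv^T\preceq(\tau/m)I$. Its odd moments vanish. Wick's formula and $(2p-1)!!\le\sqrt{(2p)!}$ give
\begin{equation}\label{ymom}
\frac{|\E Y^{\otimes2p}|}{\sqrt{(2p)!}}\le\Big(\frac\tau{\sqrt m}\Big)^p.
\end{equation}

We apply Lemma \ref{compare} to $X$ and $Z=X'+Y$. Its summability condition holds because $X,X'$ are bounded and $\tau/m<1/100$. By (\ref{match}), the second moments of $X$ and $Z$ agree. In the sum of Lemma \ref{compare}, three kinds of terms remain.
\begin{itemize}
\item Moments of $X$ and $X'$ of order above $D$ contribute at most $3^{-D}\ell^{3/2}/\sqrt m$.
\item Moments of $Y$ of order at least four contribute at most $2\tau^2/m$.
\item Since $\binom{i+j}i\le2^{i+j}$, the mixed moments contribute at most
\[
\Big(\sum_{i\ge2}2^{i/2}\frac{|\E X'^{\otimes i}|}{\sqrt{i!}}\Big)\Big(\sum_{j\ge2}2^{j/2}\frac{|\E Y^{\otimes j}|}{\sqrt{j!}}\Big)\le\frac{4\ell^{3/2}\tau}m.
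\]
\end{itemize}
These bounds use (\ref{xmom}) and (\ref{ymom}). By (\ref{par}), their total is at most $\delta^{18}/\sqrt m$.

The function $f(z)=d_{s+1}(K_\alpha^{1/2}z)$ is $m^{-1/2}$-Lipschitz, and $K_\alpha^{1/2}(g+Y)$ has the law of $g_{\alpha'}$. With $\lambda=\theta\sqrt{\alpha/m}$, we obtain
\[
\E d_{s+1}(g_{\alpha'}+\lambda\omega'b)\le\E d_{s+1}(g_\alpha+\lambda\omega b)+\delta^{18}/m.
\]
The random index of $b$ equals $i_0$ with probability at most $1/m$, and $|b_{i_0}|_*\le|u_{i_0}|\le\sqrt2$. Hence
\[
\E d_1(\lambda b)\le\sqrt2\,\theta m^{-3/2}\le\delta^{18}/(2m).
\]
Using subadditivity on both sides gives
\begin{equation}\label{recursion}
\E d_{s+2}(g_{\alpha'})\le\E d_s(g_\alpha)+2\delta^{18}/m.
\end{equation}
Start at $\alpha_0=(1+\tau/m)^{-N}\le\eta^2$, where $\E d_0(g_{\alpha_0})=\E|g_{\alpha_0}|_*\le\eta$. Applying (\ref{recursion}) $N\le m$ times gives $\E d_{2N}(g_1)\le\eta+2\delta^{18}\le2\eta$.
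\end{proof}

\subsection{From a Gaussian vector to a column}
\begin{lemma}\label{shift}
Let $\phi:J\to[-1/\delta,1/\delta]$ satisfy $\phi(i_0)=0$, and put $z=\sqrt m\,\E[\phi\,b]$. Then $d_{5N}(z)\le\delta$.
\end{lemma}

\begin{proof}
Put $R=\delta^{-6}$ and $X=\frac m{NR}\phi\,u$. By (\ref{steps}), the coefficient of $u$ has absolute value at most $\delta^4$. Lemma \ref{select}(a) gives
\[
|\E X|\le\frac{\delta^4}{\sqrt m},\qquad|\E X^{\otimes j}|^2\le\delta^{8j}\,\E|\langle u,u'\rangle|^j\le\frac{\delta^{8j}2^{j-2}}m\quad(j\ge2).
\]
For $X$ and the constant vector $Z=\E X$, the first moments agree. The sum in Lemma \ref{compare} is therefore at most $4\delta^8/\sqrt m$.

For $0\le p<N$, apply that lemma to
\[
f(w)=d_{2N+p+1}\big(pz/N+RK_1^{1/2}w\big),
\]
which is $(R/\sqrt m)$-Lipschitz. The vector $RK_1^{1/2}X=(\sqrt m/N)\phi\,b$ is a multiple of one allowed column, and its mean is $z/N$. Hence
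\[
\E d_{2N+p+1}\Big(Rg_1+\frac{p+1}Nz\Big)\le\E d_{2N+p}\Big(Rg_1+\frac pNz\Big)+\frac{4\delta^2}m.
\]
Sum over $p$ and use Lemma \ref{gauss}. This gives
\[
d_{5N}(z)\le\E d_{3N}(Rg_1+z)+\E d_{2N}(Rg_1)\le4R\eta+4\delta^2=8\delta^2\le\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{kernel}]
Put $\xi(j)=\sqrt m\,\langle u_{i_0},u_j\rangle$. Then $\E\xi^2\le2$, and
\[
b_{i_0}=\sqrt m\,\E[\xi\,b]+\eta^2W^{-1}b_{i_0},\qquad|\eta^2W^{-1}b_{i_0}|\le\sqrt2\,\eta.
\]
Let $\phi(j)=\xi(j)$ when $j\ne i_0$ and $|\xi(j)|\le1/\delta$, and let $\phi(j)=0$ otherwise. By Lemma \ref{shift},
\[
\sqrt m\,\E[\phi\,b]=\sum_{j\in S}\lambda_jb_j+r,\qquad|S|\le5N,\quad i_0\notin S,\quad|r|_*\le\delta.
\]
Put $w=(m\Sigma+I)^{-1}r$ and $\zeta(j)=\sqrt m\,\langle w,b_j\rangle$. Then
\[
r=\sqrt m\,\E[\zeta\,b]+w,\qquad\E\zeta^2+|w|^2=|r|_*^2\le\delta^2.
\]
Define $f=\sqrt m\,(\xi-\phi+\zeta)/|J|$ on $J$, and $f=0$ elsewhere. Combining these identities gives
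\begin{equation}\label{relation}
b_{i_0}=\sum_{j\in S}\lambda_jb_j+\sum_{j\in J}f(j)b_j+w',\qquad|w'|\le2\delta.
\end{equation}
Away from $i_0$, we have $|\xi-\phi|\le\delta\xi^2$. Therefore
\[
\sum_{j\ne i_0}|f(j)|\le3\delta\sqrt m,\qquad|f(i_0)|\le|f|\le2\sqrt{m/|J|}\le\tfrac14.
\]
By (\ref{rep}), $w'=Af'$ with $\|f'\|_1\le2\delta\sqrt m$ and $|f'(i_0)|\le1/4$.

Each $b_j-a_j$ is a combination of columns indexed by $Q$, and $i_0\notin Q$. Thus (\ref{relation}) produces a vector $h$ with $Ah=0$ and $|h(i_0)|\ge1/2$. Its $\ell_1$ norm outside $S\cup Q\cup\{i_0\}$ is at most $5\delta\sqrt m$. By Lemma \ref{select} and (\ref{steps}), this set has at most $k$ elements when $C$ is large. Hence $\sigma_k(h)\le10\delta\sqrt m\,\|h\|_\infty$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Under either hypothesis, $k$-sparse signals are determined by their exact measurements. So $m\ge k$. Suppose that $m<c_\gamma kL/\log^4(ML)$ with $c_\gamma$ small. Then $m\le kL$ and $L\ge4\gamma$. Put
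\[
\Lambda=\frac L{2\gamma},\qquad\delta=\frac1{4ML},\qquad k'=\lfloor k/2\rfloor.
\]
We have $2\le\Lambda\le\log m$ and $me^\Lambda\le kLe^{L/2}\le n$. For small $c_\gamma$, Theorem \ref{kernel} applies with $k'$ in place of $k$. It gives $h$ and $i$ with
\[
Ah=0,\qquad h(i)=\|h\|_\infty=1,\qquad\sigma_{k'}(h)\le\delta\sqrt{kL}.
\]

In case (i), the signals $h$ and $-h$ both give $y=0$. For one of them the error on $T=\{i\}$ is at least $1$. But (\ref{local}) bounds this error by $M\delta\sqrt L<1$.

In case (ii), choose $h_{k'}$ so that its support contains $i$. We use Maurey's argument \cite{Pisier}. Sample $k'$ signed coordinate vectors with probabilities proportional to the absolute entries of $h-h_{k'}$, and multiply their average by $\sigma_{k'}(h)$. A variance computation gives a $k'$-sparse $z$ with $z(i)=0$ and
\[
|A(h-h_{k'}-z)|\le\sigma_{k'}(h)/\sqrt{k'}\le\delta\sqrt{3L}.
\]
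The vector $x=h_{k'}+z$ is $k$-sparse, with $x(i)=1$ and $|Ax|\le\epsilon:=\delta\sqrt{3L}$. Both $x$ and $-x$ are consistent with $y=0$. Hence $1\le M\delta\sqrt{3L}<1$, again a contradiction.
\end{proof}

\subsection{Local recovery with fewer measurements}
We stack an incoherent matrix and a random one, as in \cite[Theorem 5]{NNW}. The difference is that the random block is allowed to be badly conditioned on sparse vectors. The small coherence of the other block compensates for this on small regions.

\begin{proof}[Proof of Theorem \ref{upper}]
Put
\[
a=\max\Big\{1,\frac1{25}\log\frac{M^2L}t\Big\}\le L,\qquad m_0=\lceil\kappa kL/a\rceil,
\]
where $\kappa\ge8$ is large in terms of $\gamma$. Then $4k\le m_0/2$ and $\binom n{4k}\le e^{am_0/2}$.

Let $B\in\R^{m_0\times n}$ have independent $N(0,1/m_0)$ entries. With positive probability, its columns have norm at most $2$ and
\begin{equation}\label{weakrip}
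e^{-10a}|z|\le|Bz|\le4\sqrt a\,|z|\qquad\text{for all }4k\text{-sparse }z.
\end{equation}
The two upper bounds hold with probability at least $1/2$, by Gaussian concentration and a union bound. For the lower bound, put $\rho=e^{-10a}$ and take a $\rho/(4\sqrt a)$-net of the unit sphere on each support. Each net has at most $(12\sqrt a/\rho)^{4k}$ points. For a fixed unit vector, $\PP(|Bz|\le2\rho)\le(2\sqrt e\,\rho)^{m_0}$. The probability that this happens at some net point is at most $(48e\sqrt a\,e^{-9a})^{m_0/2}<1/4$. Together with the upper bound, this proves (\ref{weakrip}).

Given $h$, split its coordinates, in decreasing order of magnitude, into blocks $S_0,S_1,\dots$ of size $2k$. Then $\sum_{j\ge2}|h_{S_j}|\le\sigma_{2k}(h)/\sqrt{2k}$. Applying (\ref{weakrip}) to $h_{S_0\cup S_1}$ and to the other blocks gives
\[
\|h\|_1\le\sqrt{2k}\,|h_{S_0}|+\sigma_{2k}(h)\le e^{12a}\big(\sqrt k\,|Bh|+\sigma_{2k}(h)\big).
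\]

For a prime $p$ and an integer $0<r<p$, DeVore \cite{DeVore} constructs a $p^2\times p^{r+1}$ matrix with unit columns and coherence at most $r/p$. Take $r=\lceil2\gamma\rceil$ and $\sqrt{m_0}\le p\le2\sqrt{m_0}$. Then $p^{r+1}\ge n$. Let $U$ consist of $n$ of these columns, and let $\mu$ be its coherence. Since $ae^{24a}\le e^{25}M^2L/t$ and $t\le\gamma\log k$, a large $\kappa$ ensures
\[
\mu\sqrt{tk}\,e^{12a}\le M/2,\qquad t\mu\le1.
\]
From $h=U^TUh-(U^TU-I)h$ we obtain, for $|T|\le t$,
\[
|h_T|\le\sqrt2\,|Uh|+\mu\sqrt t\,\|h\|_1\le\sqrt2\,|Uh|+\frac M2|Bh|+\frac M{2\sqrt k}\sigma_{2k}(h).
\]
Let $A$ be $U$ stacked on $B$ and divided by $3$. It has at most $5m_0$ rows, and its columns have norm at most $1$. If $x^*$ solves (\ref{decoder}), then $h=x^*-x$ satisfies $|Uh|,|Bh|\le6\epsilon$ and $\sigma_{2k}(h)\le2\sigma_k(x)$. The theorem follows.
\end{proof}

\begin{remark}
Problem (\ref{decoder}) is weighted $\ell_1$ minimization with zero weights on $k$ coordinates, optimized also over the choice of those coordinates. Its objective is the trimmed Lasso penalty of \cite{BCM}. It does not use $T$, so one reconstruction serves all regions. It is nonconvex, and no efficient algorithm is claimed.
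\end{remark}

\section{Analysis and comparison of local and global bounds}
\subsection{Comparison of bounds on $m$}
Take $M=1$ in Theorems \ref{lower} and \ref{upper}. For $8k\le n\le k^\gamma$, the bounds on $m^*(n,k,t)$ are as follows, up to constants depending on $\gamma$.
\begin{center}
\begin{tabular}{lcc}
\hline
Guarantee & Necessary & Sufficient\\
\hline
Global, $t=n$ (Theorem \ref{global}) & $kL$ & $kL$\\
Local, $t=1$ (Theorems \ref{global} and \ref{nnw}) & $k$ & $kL$\\
Local, $1\le t\le\sqrt L$ (this paper) & $kL/(\log L)^4$ & $kL/\log L$\\
\hline
\end{tabular}
\end{center}
The quantity $m^*$ is nondecreasing in $t$. In this range of $n$, it follows that
\[
m^*(n,k,t)=kL^{1-o(1)}\qquad(L\to\infty),
\]
uniformly for $1\le t\le n$. For $t\le\sqrt L$, the ratio $m^*(n,k,t)/m^*(n,k,n)$ nevertheless tends to zero.

\subsection{Comparison of bounds on error}
Assume (\ref{range}) and let $t=1$. With DeVore's matrix, Theorem \ref{source} gives error at most $C\epsilon+\|x_{T^c}\|_1/\sqrt k$ from $C_\gamma k$ measurements. Theorem \ref{lower} shows that the term $\|x_{T^c}\|_1$ cannot be replaced by $\sigma_k(x)$ at this cost as $L\to\infty$, whatever the matrix and decoder. Almost all of the logarithm is spent on suppressing the $k$ large entries outside the region.

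Relaxing the constants helps little. For $1\le M\le n/k$, the least number of measurements needed for $C_1=M/\sqrt k$ and $t=1$ lies between
\[
c_\gamma\frac{kL}{\log^4(ML)}\qquad\text{and}\qquad C_\gamma\frac{kL}{\log(ML)}.
\]
Thus losing any fixed power of $L$ in accuracy still leaves $kL^{1-o(1)}$ measurements necessary. By Theorem \ref{lower}(ii), the same lower bound applies to the noise constant $C_0$, even for exactly sparse signals.

\section{Conclusion}
For $n$ polynomial in $k$, a uniform bound of standard accuracy on single coordinates needs almost as many measurements as a bound on the whole signal. The saving is unbounded, but it is at most of order $(\log\log(n/k))^4$. Two questions remain. One is the exact power of $\log\log(n/k)$, which lies between one and four. The other is whether the lower bound holds for superpolynomial $n$. The proof uses the restriction on $n$ in Lemma \ref{gram}.

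\end{document}
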